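# Optimizers for Sub-Sums under Several Chebyshev Constraints, with Applications to Sums of Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract:** The functions $x_k+\dots+x_l$, $(k,l)\ne(1,n)$, are optimized over the tuples $M\ge x_1\ge\dots\ge x_n\ge m$ with $r$ prescribed sums $\sum_i g_j(x_i)$. Here $2\le r<n$, $g_1(t)=t$, and the derivatives $g_j'$ satisfy a Chebyshev condition. The case $r=2$ is due to Kovačec, Merikoski, Pikhurko and Virtanen. Unless a trivial bound coming from $m$ or $M$ is attained, every optimizer takes at most $r+2$ values strictly between $m$ and $M$, with restricted multiplicities. One list of at most $n+2$ points contains a maximizer of each $x_1+\dots+x_l$, $l<n$. For power sums, $g_j(t)=t^j$, the same list contains all minimizers of these functions, and $r+2$ improves to $r+1$. For every $r\ge4$ there are power sum data for which the unique maximizer of a sub-sum takes $r+1$ values.

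MSC: 90C26, 26D15, 15A42, 41A50.

Keywords: Sub-sums, Chebyshev systems, Power sums, Eigenvalue estimation.

## 0. Introduction

Let $n>r\ge2$ be integers, let $m<M$ and $b_1,\dots,b_r$ be reals, and let $g_1,\dots,g_r\in C^1[m,M]$ with $g_1(t)=t$. Put $S^{kl}(\mathbf x)=x_k+\dots+x_l$ and
$$X=\Big\{\mathbf x\in\mathbb R^n: M\ge x_1\ge\dots\ge x_n\ge m,\ \sum_{i=1}^n g_j(x_i)=b_j\ \ (j=1,\dots,r)\Big\}.$$
Throughout we assume that $X\ne\emptyset$ and that the Chebyshev condition (C) of section 1 holds. For $r=2$ it says that $g_2$ is strictly convex or strictly concave. For every $r$ it holds for *power sums*, that is, for $g_j(t)=t^j$.

Kovačec, Merikoski, Pikhurko and Virtanen [KMPV, theorems 8, 9] found the maximizers and minimizers of all $S^{kl}$ for $r=2$. Our aim is to locate them for arbitrary $r$. With two constraints, nontrivial optimizers take at most two values in $]m,M[$. One might therefore expect $r$ values to suffice in general. This is false, even for power sums, where the correct bound for $r\ge4$ is $r+1$.

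The work [KMPV] generalizes trace bounds of Wolkowicz and Styan [WS]; for related bounds and majorization methods see [BT], [GR], [V]. For several constraints, Sharma, Nayak and Singh [SNS, theorem 5.1] recently showed that a positive tuple maximizing $x_1$, given $r-1$ power sums and the product, takes at most $r$ values. Their result concerns $S^{11}$ and leaves a search over all multiplicities. The extrema of a further power sum have long been known to exhibit alternating simple and multiple values; see [U], [A], [Me], and the refinement in [LS]. That objective is a smooth symmetric function, which $S^{kl}$ is not.

Section 1 constructs motions inside $X$ and defines an index for multiplicity patterns. Section 2 introduces at most $n+2$ canonical points and arcs joining them, and then proves the main results. Theorem 6 treats general constraints. Theorem 8 shows that for power sums the minimizers of $S^{1l}$, $l<n$, are canonical points, and that the nontrivial maximizers of $S^{kl}$, $1<k\le l<n$, lie in at most $n+1$ one-parameter families. Proposition 10 concerns sharpness. Section 3 draws a consequence for majorization, and section 4 treats eigenvalues. Section 5 compares with the case $r=2$ and says what remains open.

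Three ideas are borrowed. The motions extend the three-block motions of [KMPV, lemma 6]. The index and the canonical points are modelled on the Markov–Krein theory of moments [KS] and on Gale's evenness condition [G]. The functions used in lemma 7 are, up to exponential factors, Pólya frequency functions of Schoenberg [Sc]. We take $m$ and $M$ finite. If the solution set without these bounds is compact, one simply chooses bounds that are never attained.

## 1. Notation and Basic Lemmas

a. We use the following notation.

| | |
|---|---|
| $N$ | the set $\{0,1,\dots,n\}$ |
| $d_i(\mathbf x)$ | the gap $x_i-x_{i+1}$, $i\in N$, where $x_0=M$, $x_{n+1}=m$ |
| $D(\mathbf x)$ | the set of descents, $\{i\in N:d_i(\mathbf x)>0\}$ |
| block $(i,j]$ | the nonempty index set $\{i+1,\dots,j\}\subseteq\{1,\dots,n\}$ |
| level | a maximal block on which $\mathbf x$ is constant; it and its value are *inner* if the value lies in $]m,M[$ |
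| $s(\mathbf x)$ | the number of inner values; it equals $\#D(\mathbf x)-1$ |
| $\mathbf v(i)$; $\mathbf 1_j$ | the $i$-th entry of $\mathbf v$; the $j$-tuple $(1,\dots,1)$ |
| $A<B$ | every element of $A$ is less than every element of $B$ |
| $\triangleright$, $\triangleleft$ | delimiters of the proof of a claim |

b. A vector $(z_\nu)$ *alternates weakly* if the numbers $(-1)^\nu z_\nu$ are all $\ge0$ or all $\le0$. It alternates *strictly* if, in addition, no entry is zero. Let $U=\operatorname{span}(g_1',\dots,g_r')$. Our standing hypothesis is:

**(C)** $\dim U=r$, and for nonconstant $p\in U$ and $M>t_1>\dots>t_{r+1}>m$ the vector $(p(t_\nu)-p(t_{\nu+1}))_{\nu=1}^r$ does not alternate weakly.

For $g_j\in C^2$ it suffices that no nontrivial combination of $g_2'',\dots,g_r''$ has more than $r-2$ zeros in $]m,M[$. This follows from the mean value theorem, since a nonzero element of an $(r-1)$-dimensional Chebyshev space cannot alternate weakly at $r$ points [KS, ch. I]. So (C) holds for power sums, for $t,e^t,\dots,e^{(r-1)t}$, and, if $m>0$, for $t,\dots,t^{r-1},\ln t$.

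A *stack* is a sequence of absolutely continuous probability measures $\mu_1,\dots,\mu_q$ carried by open subintervals $I_1>\dots>I_q$ of $]m,M[$.

**Lemma 1** For a stack of $r+1$ measures, the vectors $\gamma$ satisfying $\sum_\nu\gamma_\nu\int p\,d\mu_\nu=0$ for all $p\in U$ form a line. A nonzero such $\gamma$ alternates strictly and has sum zero, and $c_\nu=\gamma_1+\dots+\gamma_\nu$ has the sign of $\gamma_\nu$ for $\nu\le r$.

Proof. Put $\beta_\nu(p)=\int p\,d\mu_\nu-\int p\,d\mu_{\nu+1}$. Since $1\in U$, summation by parts shows that the condition on $\gamma$ means $c_{r+1}=0$ and $(c_1,\dots,c_r)\perp\beta(U)$. Each $\int p\,d\mu_\nu$ is a value of $p$ in $I_\nu$. By (C), $\beta(U)$ is therefore a hyperplane of $\mathbb R^r$ containing no nonzero weakly alternating vector.

Let $(c_1,\dots,c_r)$ be a nonzero normal. If $c_\nu=0$, the hyperplane contains the unit vector $\mathbf e_\nu$. If $c_\nu c_{\nu+1}>0$, it contains $c_{\nu+1}\mathbf e_\nu-c_\nu\mathbf e_{\nu+1}$. Both are impossible, so the normal alternates strictly. The assertions follow from $\gamma_\nu=c_\nu-c_{\nu-1}$. ∎

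Let $\mathbf x\neq\mathbf y$ be decreasing tuples in $[m,M]^n$, and put $\mathbf h=\mathbf y-\mathbf x$. Divide the indices with $h_i\ne0$ into maximal successive groups $B_1<\dots<B_q$ of constant sign. Let $\gamma_\nu=\sum_{i\in B_\nu}h_i$, and let $\mu_\nu$ be the normalized sum, over $i\in B_\nu$, of Lebesgue measure on the segment between $x_i$ and $y_i$. If $i<j$ and $h_ih_j<0$, then $\min(x_i,y_i)\ge\max(x_j,y_j)$. So the $\mu_\nu$ form a stack, and for $P'=p\in U$,
$$\sum_i\big(P(y_i)-P(x_i)\big)=\sum_\nu\gamma_\nu\int p\,d\mu_\nu.\tag{1}$$

**Lemma 2** If $\mathbf x\ne\mathbf y$ lie in $X$, then $\mathbf y-\mathbf x$ has at least $r$ sign changes, and $(d_i(\mathbf y)-d_i(\mathbf x))_{i\in N}$ has at least $r+1$.

Proof. The left side of (1) vanishes. If $q\le r$, cut $\mu_1$ into $r+2-q$ successive pieces of equal mass. This gives a relation on a stack of $r+1$ measures whose first two coefficients have the same sign, contrary to lemma 1. The second assertion follows by taking differences in $(0,h_1,\dots,h_n,0)$. ∎

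c. A block $(i,j]$ *can rise* at $\mathbf x$ if $i\in D(\mathbf x)$, and *can fall* if $j\in D(\mathbf x)$. Inner levels can do both. An *alternation* at $\mathbf x$ is a sequence of blocks $B_1<B_2<\cdots$, marked $\uparrow$ and $\downarrow$ in turn (starting with either), each of which can move as marked.

**Lemma 3** (motions) Let $B_1,\dots,B_{r+1}$ be an alternation at $\mathbf x\in X$. There are arbitrarily small $\mathbf h$ with $\mathbf x+\mathbf h\in X$ such that $\mathbf h$ is a positive constant on each $\uparrow$-block, a negative constant on each $\downarrow$-block, and zero elsewhere.

Moreover, $\Delta_i=h_1+\dots+h_i$ has the sign of $\mathbf h$ on $B_\nu$ if $\nu\le r$ and $\max B_\nu\le i<\min B_{\nu+1}$. It vanishes if $i<\min B_1$ or $i\ge\max B_{r+1}$.

Proof. Let $\sigma_\nu=\pm1$ be the direction of $B_\nu$. Let $\mathbf h(\delta)$ equal $\sigma_\nu\delta_\nu$ on $B_\nu$ and zero elsewhere. For $\delta\ge0$, adding $\mathbf h(\delta)$ diminishes only gaps at descents. So for small $\varepsilon>0$ and $\delta\in[0,2\varepsilon]^{r+1}$, the tuple $\mathbf x+\mathbf h(\delta)$ is decreasing and lies in $[m,M]^n$. Put
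$$\Sigma=\Big\{\delta\ge0:\sum_\nu\delta_\nu=\varepsilon\Big\},\qquad a_\nu(p,z)=\sum_{i\in B_\nu}\int_0^1p(x_i+u\sigma_\nu z)\,du.$$

Fix $0<\eta<\varepsilon$. For $\delta\in\Sigma$, apply lemma 1 to the stack belonging to $\mathbf x$ and $\mathbf x+\mathbf h(\delta+\eta\mathbf 1_{r+1})$. It gives a unique $\delta'\in\Sigma$ with
$$\sum_\nu\sigma_\nu\delta'_\nu\,a_\nu(p,\delta_\nu+\eta)=0\qquad(p\in U).$$
By uniqueness and compactness, $\delta\mapsto\delta'$ is continuous. By Brouwer's theorem it has a fixed point.

Let $\delta\in\Sigma$ be a limit point of these fixed points as $\eta\to0$. Then $\sum_\nu\sigma_\nu\delta_\nu a_\nu(p,\delta_\nu)=0$ for all $p\in U$, which says that $\mathbf x+\mathbf h(\delta)\in X$. Since $\delta\ne0$, lemma 2 forces all $\delta_\nu>0$. The signs of the $\Delta_i$ follow from (1) and lemma 1. ∎

d. For $A\subseteq N$, an *$A$-chain of length $q$* is a sequence $i_0<\dots<i_q$ in $N$, with alternating signs attached, whose negative members lie in $A$. The *index* $\operatorname{ind}A$ is the greatest length of an $A$-chain. It is monotone in $A$.

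If $A\subseteq D(\mathbf x)$, an $A$-chain yields the alternation $B_\nu=(i_{\nu-1},i_\nu]$, where $B_\nu$ is marked $\uparrow$ exactly when $i_\nu$ is positive. If $q=r+1$, the associated motion increases $d_i$ at the positive members, decreases it at the negative ones, and preserves the other gaps.

A *run* of $A$ is a maximal set of consecutive integers in $A$. Let $o(A)$ count the runs of odd size containing neither $0$ nor $n$. Call $A$ *paired* if $0,n\notin A$ and $o(A)=0$.

**Lemma 4** a. $\operatorname{ind}A=\#A+o(A)$ for $A\ne N$, and $\operatorname{ind}N=n$. Adding one element to $A$ raises the index by at most 2.

b. If $l\in N\setminus A$, some longest $A$-chain has $l$ as a positive member.

c. Let $\rho\ge0$ be an integer, $A\ne N$, $\#A\le\rho+1$ and $\operatorname{ind}A\le\rho+2$. Then $\operatorname{ind}(A\setminus\{j\})\le\rho$ for some $j\in N$, or $A$ is paired with $\rho+1$ elements.

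Proof. a. Give $0$ and $n$ weight 1 and the other indices weight 2. The possible sets of negative members are the $E\subseteq A$ containing no two consecutive integers. The longest chain with a given $E$ has length equal to the weight of $E$. This proves the last assertion, and it allows us to maximize on each run separately. A run of size $z$ contributes $z$ if it contains exactly one of $0,n$, and $2\lceil z/2\rceil$ if it contains neither. The value of $\operatorname{ind}N$ is clear.

b. If $l$ belongs to a longest chain, it is positive. Otherwise a member next to $l$ is positive, since the chain cannot be extended. Replace that member by $l$.

c. If $o(A)>0$, delete an extreme element of a run counted by $o(A)$; the index drops by 2. If $o(A)=0$, we may assume $\#A=\rho+1$. If a run contains $0$ or $n$, delete its opposite extreme element; the index drops by 1. Otherwise $A$ is paired. ∎

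## 2. Maximizers and Minimizers

We first construct the candidates. For distinct $j,l\in N$ put
$$\Gamma_{jl}=\{\mathbf x\in X:\operatorname{ind}(D(\mathbf x)\setminus\{j,l\})\le r\}.$$
For $1\le l<n$ let $\Gamma_{*l}$ consist of the $\mathbf x\in X$ for which $D(\mathbf x)\setminus\{l\}$ is paired with $r+1$ elements.

**Proposition 5** a. For each $j\in N$, exactly one point $\mathbf v_j\in X$ satisfies $\operatorname{ind}(D(\mathbf v_j)\setminus\{j\})\le r$. It is the only local maximizer of $d_j$.

b. The function $d_l$ maps $\Gamma_{jl}$ homeomorphically onto $[d_l(\mathbf v_j),d_l(\mathbf v_l)]$. Thus $\Gamma_{jl}$ is an arc, possibly degenerate, from $\mathbf v_j$ to $\mathbf v_l$. After removal of its ends and at most $n+2$ other points, $D$ is constant on each remaining piece.

c. At most one point $\mathbf v_*\in X$ has a paired descent set with $r+1$ elements, and $d_l$ is injective on $\Gamma_{*l}$. Neither $\mathbf v_*$ nor points of $\Gamma_{*l}$ exist unless $r$ is odd and some $\mathbf x\in X$ has both $x_1=M$ and $x_n=m$.

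Proof. For $\mathbf x\ne\mathbf y$ in $X$, lemma 2 gives a *comparison chain* with $r+2$ members, signed as $d_i(\mathbf y)-d_i(\mathbf x)$. Its negative members lie in $D(\mathbf x)$ and its positive members in $D(\mathbf y)$. Let $J\subseteq N$.

Claim 1. If $\operatorname{ind}(D(\mathbf x)\setminus J)\le r$ and $d_i(\mathbf y)\ge d_i(\mathbf x)$ for all $i\in J$, then $\mathbf y=\mathbf x$.

$\triangleright$ Otherwise the comparison chain is a $(D(\mathbf x)\setminus J)$-chain of length $r+1$. $\triangleleft$

Claim 2. If $\operatorname{ind}(D(\mathbf x)\setminus J)>r$ and $j\in J$, some motion increases $d_j$ and decreases no $d_i$ with $i\in J$.

$\triangleright$ Use $r+2$ successive members, including $j$, of the chain in lemma 4b. $\triangleleft$

a. Take $J=\{j\}$. A maximizer of $d_j$ exists by compactness. Every local maximizer satisfies the index condition by claim 2. Any point satisfying it is the unique maximizer by claim 1.

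b. Take $J=\{j,l\}$. The set $\Gamma_{jl}$ contains $\mathbf v_j$ and $\mathbf v_l$. It is closed, since descents can only disappear in a limit. By claim 1, $d_l$ is injective on it. Claim 1 with $\mathbf y=\mathbf v_j$ also shows $d_l\ge d_l(\mathbf v_j)$ there.

Given $z$ in the stated interval, maximize $d_j$ on $X$ subject to $d_l\ge z$. The maximizer lies in $\Gamma_{jl}$ by claim 2. If it had $d_l>z$, it would be a local maximizer of $d_j$ on $X$, hence equal to $\mathbf v_j$; but $d_l(\mathbf v_j)\le z$. This proves the homeomorphism.

Let $\mathbf x$ be an interior point of the arc. Then $l\in D(\mathbf x)$, and by symmetry $j\in D(\mathbf x)$. The set $A=D(\mathbf x)\setminus J$ has at most $r$ elements. If it has $r$, then $D$ is constant on the arc near $\mathbf x$. Otherwise lemma 4c, with $\rho=r-2$, shows that $\operatorname{ind}(D(\mathbf x)\setminus\{i,j,l\})\le r-2$ for some $i\in N$, or that $A$ is paired with $r-1$ elements. We show that each of these $n+2$ conditions holds for at most one point.

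Suppose $\mathbf x\ne\mathbf y$ satisfy the same condition. In the first case we may assume, exchanging the points if necessary, that at most one negative member of the comparison chain lies in $\{i,j,l\}$. Lemma 4a then bounds its length by $r$, a contradiction. In the second case the chain has at most $(r-1)/2$ members of each sign outside $J$. So it has at most $r+1$ members, again a contradiction.

c. The last count also excludes two points with paired descent sets of size $r+1$. It likewise excludes two points of $\Gamma_{*l}$ with equal $d_l$, since $l$ is then not a member of their comparison chain. The final assertion follows from the definition of a paired set. ∎

We call $\mathbf v_0,\dots,\mathbf v_n$, and $\mathbf v_*$ if it exists, the *canonical points*. Each has at most $r$ inner values.

**Theorem 6** (maximizers) Assume (C).

a. For $1\le l<n$, the point $\mathbf v_l$ maximizes $S^{1l}$. If $\mathbf v_l(l)=M$, the maximizers are the $\mathbf x\in X$ with $x_l=M$. If $\mathbf v_l(l+1)=m$, they are those with $x_{l+1}=m$. Otherwise $\mathbf v_l$ is the only local maximizer.

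b. Let $2\le k\le l<n$. If $\mathbf v_l(l)=M$, the maximizers of $S^{kl}$ are the $\mathbf x\in X$ with $x_l=M$. Otherwise $x_l<M$ throughout $X$. Every local maximizer with $x_l<M$ satisfies
$$\operatorname{ind}(D(\mathbf x)\setminus\{l\})\le r+2,\qquad\text{and hence}\qquad s(\mathbf x)\le r+2.$$

c. For $2\le k\le n$, every local maximizer of $S^{kn}$ satisfies $\operatorname{ind}D(\mathbf x)\le r+2$, and hence $s(\mathbf x)\le r+2$.

Proof. a. Among the maximizers choose $\mathbf x$ with largest $d_l$. If $\mathbf x\ne\mathbf v_l$, the motion of claim 2 above, with $J=\{l\}$, increases $d_l$ and has $\Delta_l\ge0$. This is impossible, so $\mathbf v_l$ is a maximizer.

The bounds $S^{1l}\le lM$ and $S^{1l}\le b_1-(n-l)m$ are attained exactly when $x_l=M$ and $x_{l+1}=m$, respectively. This settles the two special cases. In the remaining case every $\mathbf x\in X$ has descents on both sides of $l$. A longest $(D(\mathbf x)\setminus\{l\})$-chain containing $l$ then neither begins nor ends with $l$. If $\mathbf x\ne\mathbf v_l$, move $r+1$ successive blocks of this chain, including the two adjacent to $l$. This gives $\Delta_l>0$.

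b, c. The statements about $x_l=M$ follow from (a). For the index bounds put $A=D(\mathbf x)\setminus\{l\}$ in (b), and $A=D(\mathbf x)$, $l=n$ in (c). Suppose $q=\operatorname{ind}A\ge r+3$.

Take a longest $A$-chain $i_0<\dots<i_q$. In (b), choose it with $l=i_\lambda$ positive; then $\lambda\ge1$ because $x_l<M$. We may assume $i_0=0$: a positive first member can be moved to $0$, and a negative one equals $0$ by maximality. In (c), arrange similarly that $i_q=n$, and put $\lambda=q$.

Now $B_1,\dots,B_\lambda$ partition $(0,l]$. Let $k\in B_\mu$. A motion changes $S^{kl}$ by $\Delta_l-\Delta_{k-1}$. We find one for which this is positive.

Case 1: no $B_\nu$ with $\mu<\nu\le\lambda$ is marked $\uparrow$. In (b) this means $\mu=\lambda$. In (c), either $\mu=q$ and $B_q$ is marked $\uparrow$, or $\mu\ge q-1$ and $B_q$ is marked $\downarrow$. In the latter event replace $B_{q-1},B_q$ by their union, which can rise. Thus one $\uparrow$-block always contains $k,\dots,l$. Move $r+1$ successive blocks including it.

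Case 2: such a $\uparrow$-block exists, but no $\downarrow$-block precedes $B_\mu$. The first $\downarrow$-block $B_\nu$ has $\nu\le2$ and $\mu\le\nu<\lambda$. The block $(0,i_\nu]$ can fall and contains $1,\dots,k$. Moving it together with $B_{\nu+1},\dots,B_{\nu+r}$ gives $\Delta_{k-1}<0\le\Delta_l$.

Case 3: such a $\uparrow$-block exists, and a $\downarrow$-block precedes $B_\mu$. Let $B_\nu$ be the last $\downarrow$-block strictly before $B_\mu$. The first $\uparrow$-block strictly after $B_\mu$ is then $B_{\nu+3}$, and $\nu+3\le\lambda$. Discard $B_{\nu+1}$ and $B_{\nu+2}$. An alternation of $q-2\ge r+1$ blocks remains, and it contains $B_\lambda$. Move $r+1$ successive ones including $B_\nu$ and $B_{\nu+3}$. Since $\max B_\nu\le k-1<\min B_{\nu+3}$, we again get $\Delta_{k-1}<0\le\Delta_l$.

The bounds on $s(\mathbf x)$ follow from lemma 4a. ∎

For power sums a second order argument removes one more degree of freedom. It rests on the following inequality.

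**Lemma 7** Let $Z<W<\{\tau\}<T$ be finite sets of reals with $W,T\ne\emptyset$. Put $Y=Z\cup W\cup T$, $\omega_0(t)=\prod_{y\in Y}(t-y)$ and $\omega(t)=(t-\tau)\omega_0(t)$. Let the real polynomial $p$ vanish on $Z\cup T$ and equal 1 on $W$. Assume one of the following:

i. $Z=\emptyset$ and $\deg p\le\#Y-1$;

ii. $Z\ne\emptyset$, $\#W$ is even, and $\deg p\le\#Y-2$.

Then
$$\sum_{y\in Y}\frac{p'(y)\psi(y)^2}{\omega'(y)^2}\le0,\tag{2}$$
where $\psi=1$ in case i, and $\psi(t)=t-\alpha$ for a suitable $\alpha\le\min W$ in case ii.

Proof. Let $f$ be a real rational function with real poles, vanishing at infinity, and let $I$ be an open interval free of poles. Define
$$f_I(u)=\begin{cases}\ \ \sum_{y\text{ left of }I}\operatorname{Res}_{t=y}e^{ut}f(t),&u>0,\\[2pt] -\sum_{y\text{ right of }I}\operatorname{Res}_{t=y}e^{ut}f(t),&u<0.\end{cases}$$
We use three facts.

(F1) Partial fractions give $f(t)=\int_{\mathbb R}e^{-ut}f_I(u)\,du$ for $t\in I$. Hence products correspond to convolutions.

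(F2) If $f=O(t^{-2})$, its residues sum to zero. So $f_I$ extends continuously to $u=0$, where both formulas apply. Also $(tf)_I=f_I'$ for $u\ne0$.

(F3) Let $f$ be a nonempty product of factors $1/(t-y)$ with $y$ left of $I$, and $1/(y-t)$ with $y$ right of $I$. Then $f_I$ is a convolution of one-sided exponentials. It is nonnegative, and everywhere positive if both kinds of factor occur. It is log-concave, since convolution preserves log-concavity of integrable functions [P]. (To obtain integrability, multiply by $e^{-ut_0}$ with $t_0\in I$.)

Put $\epsilon=(-1)^{\#T}$ and
$$F=\frac{\epsilon p}{\omega_0},\qquad G=\frac{\epsilon(1-p)}{\omega_0},\qquad H=\frac{\epsilon\psi^2}{(t-\tau)^2\omega_0}.$$
The poles of $F$ form $W$ and those of $G$ form $Z\cup T$. Their residues are those of $\epsilon/\omega_0$. From now on let $I=\,]\max W,\min T[$, and let $I_-$ and $I_+$ be its parts to the left and right of $\tau$. In case ii let $I_0=\,]\max Z,\min W[$.

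The term of (2) at $y$ is the residue of $(p-p(y))\psi^2/\omega^2$ at $y$. Therefore the sum in (2) equals
$$\sum_T\operatorname{Res}\frac{p\psi^2}{\omega^2}+\sum_{Z\cup W}\operatorname{Res}\frac{(p-1)\psi^2}{\omega^2}+\sum_Z\operatorname{Res}\frac{\psi^2}{\omega^2}.$$
By (F1) and (F2) this is
$$-(F_I*H_{I_+})(0)-(G_I*H_{I_-})(0)+(\psi^2/\omega^2)_{I_0}(0),\tag{3}$$
with the last term absent in case i. The following claims show that no term of (3) is positive.

Claim 1. In case ii the last term is $\le0$ for some $\alpha\le\min W$.

$\triangleright$ With the appropriate sign, $L=(\pm1/\omega)_{I_0}$ is positive and log-concave by (F3). It is $C^1$ by (F2), applied to $1/\omega$ and $t/\omega$. For $u<0$ it is an exponential sum with least exponent $\min W$. So $L'/L$ is nonincreasing and tends to $\min W$ as $u\to-\infty$.

Take $\alpha=L'(0)/L(0)\le\min W$. Then $\Lambda=(\pm\psi/\omega)_{I_0}=L'-\alpha L$ satisfies $u\Lambda(u)\le0$. The term in question is $\int\Lambda(u)\Lambda(-u)\,du\le0$. $\triangleleft$

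Claim 2. $H_{I_\pm}\ge0$.

$\triangleright$ In case i use (F3). In case ii choose two elements $w$ of $W$, and for each write
$$\frac{t-\alpha}{t-w}=1+\frac{w-\alpha}{t-w}.$$
This expresses $H$ as a nonnegative combination of products covered by (F3). $\triangleleft$

Claim 3. $G_I\ge0$.

$\triangleright$ For $u<0$ we have $G_I(u)=(\epsilon/\omega_0)_I(u)\ge0$. For $u>0$, $G_I(u)$ is zero in case i. In case ii it equals $(\epsilon/\omega_0)_{I_0}(u)$, which is nonnegative by (F3) because $\#W$ is even. $\triangleleft$

Claim 4. $F_I\ge0$.

$\triangleright$ The function $F_I$ vanishes for $u<0$. For $u>0$ it equals $\Phi(u)=\sum_{w\in W}\epsilon e^{uw}/\omega_0'(w)$. In case i this is $(\epsilon/\omega_0)_I(u)\ge0$.

In case ii we have $F=O(t^{-2})$, so $\Phi(0)=0$. Let $K$ be the transform of $\epsilon/\prod_{y\in Z\cup T}(t-y)$ for the interval $]\max Z,\min T[$. It is positive and log-concave by (F3). Let $E(z)$ be the divided difference of $t\mapsto e^{zt}$ at the nodes $W$. Its order $\#W-1$ is odd, so $E(z)$ has the sign of $z$. Applying (F1) at each $w\in W$ gives
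$$\Phi(u)=\int E(z)K(u-z)\,dz\qquad(u\in\mathbb R).$$

Fix $u>0$. By log-concavity, $K(u-z)/K(-z)$ is nondecreasing in $z$. Let $\kappa$ be its value at $z=0$. Then $E(z)\big(K(u-z)-\kappa K(-z)\big)\ge0$ for all $z$. Integration gives $\Phi(u)\ge\kappa\Phi(0)=0$. $\triangleleft$ ∎

**Theorem 8** (power sums) Let $g_j(t)=t^j$ for $j=1,\dots,r$.

a. For $2\le k\le n$, every local maximizer of $S^{kn}$, equivalently every local minimizer of $S^{1,k-1}$, is a canonical point. In particular it has at most $r$ inner values.

b. For $2\le k\le l<n$, every local maximizer of $S^{kl}$ with $x_l<M$ lies on one of the $n$ arcs $\Gamma_{jl}$, $j\in N\setminus\{l\}$, or in $\Gamma_{*l}$. In particular it has at most $r+1$ inner values.

Proof. We first derive necessary conditions. Let $\mathbf x$ be a local maximizer of $S^{kl}$, $k\ge2$, with $s=s(\mathbf x)\ge r+1$. Suppose that $l=n$ or $l\in D(\mathbf x)$.

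For an inner value $y$, let $\theta_y$ be the proportion of its level lying in $\{k,\dots,l\}$. Let $T$, $W$, $Z$ consist of the inner values whose levels lie, respectively, before $k$, within $\{k,\dots,l\}$, and after $l$. There is at most one further inner value $\tau$. Its level contains $k-1$ and $k$, and $0<\theta_\tau<1$. Let $n_\tau$ be the size of that level, and put $n_y=1$ for the other inner values.

Replace $n_y$ copies of each inner value $y$ by a nearby number $\xi_y$, and rearrange decreasingly. This changes $S^{kl}$ by $\sum n_y\theta_y(\xi_y-y)$. So $\xi_y=y$ locally maximizes this linear function subject to $\sum n_y\xi_y^j=\sum n_yy^j$, $j=1,\dots,r$. The Jacobian of these constraints has rank $r$. The first and second order Lagrange conditions give a polynomial $p$ of degree at most $r-1$ with
$$p(y)=\theta_y,\qquad\sum_y n_yp'(y)\delta_y^2\ge0\quad\text{for every tangent vector }\delta.$$

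Let $\omega$ be the monic polynomial whose simple roots are the inner values. If $\deg\psi\le s-r-1$, then $\sum_y y^j\psi(y)/\omega'(y)=0$ for $0\le j<r$. Thus $\delta_y=\psi(y)/(n_y\omega'(y))$ is tangent, and
$$\sum_y\frac{p'(y)\psi(y)^2}{n_y\omega'(y)^2}\ge0.\tag{4}$$

Finally, let $e$ count the nonempty sets among $Z,W,\{\tau\},T$. Rolle's theorem gives $s-e$ zeros of $p'$, one between any two neighbouring elements of the same set. If $p$ is nonconstant, then
$$s-e\le r-2,\tag{5}$$
and in case of equality these zeros are simple and $p'$ has no others.

a. Here $l=n$ and $Z=\emptyset$. Suppose $s\ge r+1$.

If $p$ is constant, then all inner values lie in $W$ or all lie in $T$. In the first event $x_{k-1}=M$. Let the level of $M$ fall in a motion with the next $r$ levels. In the second event $x_k=m$. Let the level of $m$ rise in a motion with the preceding $r$ levels. Either motion increases $S^{kn}$.

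So $p$ is nonconstant, and (5) forces $s=r+1$ and $e=3$. Then $p'$ has no zero in $[\max W,\min T]$, where $p$ passes from 1 to 0. Hence $p'(\tau)<0$. Together with lemma 7i, this contradicts (4) for $\psi=1$.

Thus $\#D(\mathbf x)\le r+1\le n$. Theorem 6c and lemma 4c, with $\rho=r$, show that $\mathbf x$ is canonical.

b. By theorem 6b and lemma 4c it suffices to prove $\#(D(\mathbf x)\setminus\{l\})\le r+1$. (If lemma 4c yields $j=l$, then $\mathbf x=\mathbf v_l$, which lies on all the arcs.) Suppose the contrary, so that $s\ge r+1$.

If $x_{l+1}=m$, then $(x_1,\dots,x_l)$ locally maximizes $S^{kl}$ in the corresponding space of $l$-tuples, and $l\ge s>r$. This contradicts (a). So $x_l$ and $x_{l+1}$ are inner values.

We claim that $l\in D(\mathbf x)$. Otherwise split the level containing $l$ into a part $B'$ ending at $l$ and a part $B''$ beginning at $l+1$. Raise $B'$ by $\varepsilon/\#B'$ and lower $B''$ by $\varepsilon/\#B''$. The power sums change by $O(\varepsilon^2)$. By the inverse function theorem, shifts of size $O(\varepsilon^2)$ of $r$ other inner levels restore them. Altogether $S^{kl}$ gains at least $\varepsilon/\#B'-O(\varepsilon^2)$, which is impossible for small $\varepsilon>0$.

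Hence $s\ge r+2$, and the necessary conditions apply. Since $p(x_l)>0=p(x_{l+1})$, the polynomial $p$ is nonconstant. Now (5) forces $s=r+2$ and $e=4$. It follows that $p'>0$ on $[\max Z,\min W]$ and $p'<0$ on $[\max W,\min T]$. Between these intervals $p'$ changes sign exactly $\#W-1$ times, so $\#W$ is even.

Take $\psi$ from lemma 7ii. The term of (4) at $\tau$ is negative, and the other terms have a nonpositive sum. This contradicts (4). ∎

Since $S^{1l}+S^{l+1,n}=b_1$, theorems 6 and 8 also cover the minimizers of $S^{1l}$ for $l<n$, and of $S^{kn}$ for $k>1$. The remaining minimizers are obtained by reflection.

**Corollary 9** (minimizers) Assume (C), and let $2\le k\le l<n$. If $\mathbf v_{k-1}(k)=m$, the minimizers of $S^{kl}$ are the $\mathbf x\in X$ with $x_k=m$. Otherwise:

a. Every local minimizer satisfies $\operatorname{ind}(D(\mathbf x)\setminus\{k-1\})\le r+2$ and $s(\mathbf x)\le r+2$.

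b. For power sums, every local minimizer lies on an arc $\Gamma_{j,k-1}$ or in $\Gamma_{*,k-1}$, and $s(\mathbf x)\le r+1$.

Proof. Replace $\mathbf x$ by $(-x_n,\dots,-x_1)$, $[m,M]$ by $[-M,-m]$, and $g_j(t)$ by $(-1)^jg_j(-t)$. This preserves (C) and the class of power sums. It sends a descent $i$ to $n-i$, and minimizers of $S^{kl}$ to maximizers of $S^{n+1-l,n+1-k}$. Apply theorems 6b and 8b. ∎

**Proposition 10** (sharpness) a. Let $r\ge4$ and $n=r+1$. Prescribe the first $r$ power sums of
$$\mathbf x^*=\Big(r-1,\,r-2,\,\dots,\,1,\,0,\,-\tfrac1{r-2}\Big),$$
and take $M=-m>\sqrt{b_2}$. Then $\mathbf x^*$, which has $r+1$ inner values, is the only maximizer of $S^{n-2,n-1}$.

b. For every $r\ge3$ there is a space $X$ satisfying (C), with $n=r+3$, on which $S^{n-3,n-1}$ has a strict local maximizer with $r+2$ inner values.

Proof. a. Let $f(t)=\prod_i(t-x_i^*)$. By Newton's identities, $X$ consists of the root vectors of the real-rooted polynomials $f-c$. The admissible $c$ form a compact interval. Its interior contains $0$, and there the roots are simple.

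In the interior write $\xi=x_{n-2}$, $\eta=x_{n-1}$ and $\sigma(c)=\xi+\eta$. For each other root $y$ put $\rho_y=\ln\frac{\xi-y}{\eta-y}$. This is positive for $y=x_n$ and negative for the remaining $r-2\ge2$ roots. Since $\sigma'=1/f'(\xi)+1/f'(\eta)$, we have $\sigma'=0$ exactly when $\sum\rho_y=0$. At such a point,
$$\sigma''=-\frac2{f'(\xi)^2}\sum_y\Big(\frac1{\xi-y}+\frac1{\eta-y}\Big)=-\frac{4}{f'(\xi)^2(\xi-\eta)}\sum_y\sinh\rho_y<0,$$
because $\sinh$ is strictly superadditive on $]0,\infty[$.

So every critical point of $\sigma$ is a strict local maximum. A critical point is therefore unique and is the unique global maximum. At $c=0$ we have $\prod_y e^{\rho_y}=(r-1)\prod_{y=2}^{r-1}\frac{y-1}{y}=1$, so $0$ is critical.

b. Let $\pi(t)=C(t-1)\prod_{j=2}^{r-1}(j-t)$, with $C$ so large that $\pi$ exceeds 1 somewhere in $]1,2[$. There are $1<w_1<w_2<\tau<2$ with $\pi(w_1)=\pi(w_2)=1$ and $\pi(\tau)=\frac12$. Moreover $\pi'(1)>0$ and $\pi'(w_1)>0$. Put $[m,M]=[0,r]$ and
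$$\mathbf x=(r-1,\dots,2,\tau,\tau,w_2,w_1,1).$$
Choose a strictly increasing $C^1$ function $\varphi$ fixing these entries, with $\varphi'=1$ at $1$ and $w_1$, and $\varphi'=0$ at the others. Let $g_j'=\varphi^{j-1}$. Condition (C) is inherited from the polynomials. Choose the $b_j$ so that $\mathbf x\in X$.

Let $\mathbf x+\mathbf h\in X$ with $\mathbf h$ small, and put $z=h_{n-4}-h_{n-3}\ge0$. For $P'=\pi\circ\varphi\in U$, Taylor expansion of $\sum P(x_i+h_i)=\sum P(x_i)$ gives
$$S^{n-3,n-1}(\mathbf h)=-\tfrac12\big(z+\pi'(w_1)h_{n-1}^2+\pi'(1)h_n^2\big)+o(\|\mathbf h\|^2).$$
The first $n-2$ entries of $\mathbf x$ take exactly $r$ values, whose Vandermonde matrix is invertible. The constraints therefore imply $\|\mathbf h\|=O(z+|h_{n-1}|+|h_n|)$. So the last display is negative for small $\mathbf h\ne0$. ∎

## 3. Infimum and Supremum of $X$ in the Majorization Order

For decreasing $n$-tuples of sum $b_1$, write $\mathbf x\preceq\mathbf y$ if $S^{1l}(\mathbf x)\le S^{1l}(\mathbf y)$ for all $l$. Put $S^{10}=0$. The following extends [KMPV, corollary 10a].

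**Corollary 11** a. Under (C), the partial sums of $\sup X$ form the least concave majorant of $l\mapsto S^{1l}(\mathbf v_l)$, $l\in N$.

b. For power sums, $S^{1l}(\inf X)=\min_{\mathbf v}S^{1l}(\mathbf v)$, where $\mathbf v$ runs through the canonical points. Thus $X$ has the same infimum and supremum as this set of at most $n+2$ points.

Proof. A tuple is decreasing exactly when its sequence of partial sums is concave, and a pointwise minimum of concave sequences is concave. So the partial sums of $\inf X$ are $\min_XS^{1l}$, and those of $\sup X$ form the least concave majorant of $\max_XS^{1l}$. Apply theorems 6a and 8a. ∎

## 4. Applications to Sums of Eigenvalues

Let $A$ be an $n\times n$ matrix with real eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The bounds below are best possible for the given data, because each point of $X$ is the spectrum of a diagonal matrix.

Problem 1. Given $b_j=\operatorname{trace}A^j$ for $j=1,\dots,r$, bound $\lambda_k+\dots+\lambda_l$.

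Solution: Take $M=-m>\sqrt{b_2}$. Then $\mathbf v_*$ and the sets $\Gamma_{*l}$ do not occur, and for $l<n$,
$$\min_{0\le j\le n}S^{1l}(\mathbf v_j)\ \le\ \lambda_1+\dots+\lambda_l\ \le\ S^{1l}(\mathbf v_l).$$
For $2\le k\le l<n$, the upper bound is the maximum of $S^{kl}$ over the arcs $\Gamma_{jl}$, and the lower bound is its minimum over the arcs $\Gamma_{j,k-1}$. By proposition 5b, each family consists of at most $n(n+3)$ pieces with fixed multiplicities and finitely many further points, whatever $r$ is. By comparison, there are $\binom{n-1}{r}$ multiplicity patterns with $r+1$ values.

Problem 2. Make this explicit for three traces.

Solution: Since $0$ and $n$ are always descents, lemma 4a shows that $\mathbf v_j$, $1\le j<n$, is the unique point of $X$ having one of the forms
$$(\xi,\eta\mathbf 1_{j-1},\zeta\mathbf 1_{n-j}),\qquad(\xi\mathbf 1_j,\eta\mathbf 1_{n-j-1},\zeta).$$
Also, $\mathbf v_0=\mathbf v_n$ is the unique point of $X$ of the form $(\xi\mathbf 1_i,\eta,\zeta\mathbf 1_{n-i-1})$ for some $i$.

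The $4\times4$ matrix of [KMPV, section 4] has traces $22,154,1201$. After rounding,
$$\mathbf v_1=\mathbf v_3=(9.469,5.591,5.591,1.349),\qquad\mathbf v_0=\mathbf v_2=\mathbf v_4=(8.326,8.326,3.403,1.946).$$
To two decimals this gives $15.06\le\lambda_1+\lambda_2\le16.65$. The first two traces give the bounds $14.32$ and $16.74$. The true value is $15.80$.

Problem 3. The eigenvalues are positive, and $\operatorname{trace}A,\dots,\operatorname{trace}A^{r-1}$ and $\det A$ are given. Bound $\lambda_1+\dots+\lambda_l$ and $\lambda_1\cdots\lambda_l$ from above, for $l<n$.

Solution: Use the system $t,\dots,t^{r-1},\ln t$, with $m>0$ small and $M$ large. The substitution $y_i=\ln x_i$ turns it into $t,e^t,\dots,e^{(r-1)t}$. It preserves descent sets, hence canonical points. Applying theorem 6a to both systems shows that the single spectrum $\mathbf v_l$ maximizes both the sum and the product. Likewise, theorem 6bc and corollary 9a apply to the products $\lambda_k\cdots\lambda_l$.

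## 5. Notes and Concluding Remarks

a. For $r=2$ the proof of theorem 6b recovers the three alternatives of [KMPV, theorem 8a]. Suppose $x_l<M$ and $x_{l+1}>m$, so that $\lambda<q$. Then $q\ge3$ already supplies the blocks needed in cases 1 and 2, while case 3 forces $q\ge5$. So a local maximizer has $\operatorname{ind}(D(\mathbf x)\setminus\{l\})\le2$. As there are descents on both sides of $l$, this means $\mathbf x=(\xi\mathbf 1_l,\eta\mathbf 1_{n-l})$.

b. Thus for two constraints and unattained bounds $m,M$, the maximizer of $S^{kl}$, $l<n$, does not depend on $k$. Proposition 10a shows that this fails for every $r\ge4$, since $\mathbf x^*$ is not canonical. Proposition 10b shows that theorem 8b does not hold under (C) alone.

c. Theorems 6bc and 8 give necessary conditions. As in [KMPV, theorem 9f], the candidates must still be compared.

d. Three questions are not settled here. Can a *global* maximizer under (C) require $r+2$ inner values? For three power sums, is every maximum attained at some point with at most three inner values? Does theorem 8 remain true when the highest power sum is replaced by the product of the entries?
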